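# Error-Free Byzantine Multicast through Relays: Exact Capacity for One Fault with Balanced Relays or a Trusted Source, and Undecidability for Two Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

In Byzantine multicast, a set of receivers must agree on a value sent by a source. The other nodes are relays, which may be faulty and need not learn the value. We study the capacity of this problem for deterministic, error-free algorithms in synchronous point-to-point networks with link capacities. We assume at most $f$ faulty nodes, $n\ge 3f+1$ nodes, and connectivity at least $2f+1$.

For $f=1$ we prove that the capacity equals an explicit minimum cut in two settings. In the first, any node may be faulty, and each relay has equal incoming and outgoing capacity apart from its links with the source. This includes all networks with symmetric links. In the second, the capacities are arbitrary, and either the source is trusted or there is a single receiver.

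For every fixed $f\ge2$ we prove that, in general directed networks, it is undecidable whether the capacity reaches a given integer, even with a single receiver.

## 1 Introduction

Byzantine broadcast [2] lets fault-free nodes agree on a source's value although some nodes behave arbitrarily. Liang and Vaidya [1] asked how fast this can be done when every link has a capacity. Their algorithm achieves at least a third of the capacity. It relies on every node learning the whole value, so that each node can check whatever it receives.

Replicas usually communicate through routers, and a router may have too little capacity to learn the value. Such a relay must mix symbols that it cannot verify. Without faults, network coding shows that relays cause no loss, since the multicast capacity is still a minimum cut [5]. We ask what remains of that theorem under Byzantine faults.

**Prior work.** The broadcast capacity of four-node networks was determined in [19]. Kosut, Tong and Tse [7] studied Byzantine relays in acyclic networks with a trusted source. They showed that linear codes are insufficient, and attained a cut bound for one fault in a class of planar networks. Kim et al. [9] studied faulty links of unequal capacity. Huang et al. [11] reduced multiple-unicast network coding to error correction when only specified links can fail. With shared secrets and a small error probability, faulty relays can be reduced to erasures [10]. Our model allows neither secrets nor errors, but it does allow interaction.

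We use dispute control [4] as in [1], and the transfer matrices of [6]. Checking inner products of integer vectors comes from polytope codes [7, 8]; related Behrend-type constructions were used for equality testing in [12]. Lemma 3 is an argument of Vrana and Christandl [14], restated for our purpose. The main new ingredient is a coding rule that makes such checks effective at relays that never learn the value.

**Main contributions.**

1. For one fault, we determine the capacity of Byzantine multicast whenever the relays are balanced (Theorem 1).
2. For one fault and a trusted source or a single receiver, we determine it for arbitrary link capacities (Theorem 2).
3. For two or more faults, we show that exact capacity in directed networks is undecidable (Theorem 3).

The source $s$ has an $L$-bit input. There is a nonempty set $\mathcal T\not\ni s$ of *receivers*, and all other nodes are *relays*. We require:

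- **Termination:** every fault-free receiver outputs an $L$-bit value.
- **Agreement:** these outputs are identical.
- **Validity:** if $s$ is fault-free, they equal its input.

**Failure model.** Algorithms are deterministic. An adversary with complete knowledge controls a set of at most $f$ nodes, fixed across instances. The source is *trusted* if it is known not to be in this set.

**Network model.** The network is a directed graph $\mathcal G$ with $n\ge3f+1$ nodes. Every ordered pair of nodes is joined by $2f+1$ internally disjoint paths. Link $e$ carries $z_e$ bits per time slot, where $z_e$ is a positive integer. Missing bits are read as zeros.

Under these assumptions any node can *reliably announce* $b$ bits, that is, Byzantine-broadcast them to all nodes, in $O(b)$ slots [2, 3]. Constants may depend on the network.

### Throughput and Capacity of Byzantine Multicast

Suppose an algorithm completes $Q$ instances within $\omega(Q)$ slots in the worst case. Its throughput is $\liminf_Q LQ/\omega(Q)$. The capacity $C_{BM}$ is the supremum of the throughput over all algorithms and all $L$.

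Define
$$\gamma_0=\min_{t\in\mathcal T}\ \min_{v\ne s,t}MINCUT(\mathcal G-v,s,t),\qquad 
\gamma_1=\min_{t\in\mathcal T}MINCUT(\mathcal G-(s,t),s,t),$$
where $\mathcal G-(s,t)$ lacks the link from $s$ to $t$. When $|\mathcal T|\ge2$, let $U$ be the least total capacity, counting both directions, of a cut of $\mathcal G-s$ with receivers on both sides. A relay is *balanced* if its total incoming and outgoing capacities in $\mathcal G-s$ are equal.

**Theorem 1.** *If $f=1$, $|\mathcal T|\ge2$ and all relays are balanced, then $C_{BM}=\min(\gamma_0,\gamma_1,U)$.*

**Theorem 2.** *If $f=1$, and the source is trusted or $|\mathcal T|=1$, then $C_{BM}=\gamma_0$.*

**Theorem 3.** *Fix $f\ge2$. No algorithm decides, given a directed network as above with one receiver and an integer $R$, whether $C_{BM}\ge R$.*

With one receiver we may treat the source as trusted: agreement is vacuous, and a deadline ensures termination. With no relays, Theorem 1 gives the capacity of the problem in [1] for $f=1$.

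## 2 Algorithm Overview

The nodes maintain a common *suspect family* $\mathcal F$ that contains the true fault set. Initially it consists of all allowed fault sets. Later it consists of those that meet each of a list of nodes and links. A set meets a link if it contains one of its ends.

The graph $\mathcal G_{\mathcal F}$ is obtained by deleting every node and link met by all members of $\mathcal F$. Thus
$$\mathcal G_{\mathcal F}\supseteq\mathcal G-F\quad\text{for every }F\in\mathcal F.\tag{1}$$
If $s$ is deleted, the receivers output a default value. Otherwise an instance has three phases.

**Phase 1: Coded Transfer.** The source reliably announces a header computed from its input. Data is then sent over $\mathcal G_{\mathcal F}$ for a fixed number of slots. At the end, each node of $\mathcal G_{\mathcal F}$ may raise a flag. We call the transfer *correct for $\mathcal F$* if:

- no flag is raised when all nodes of $\mathcal G_{\mathcal F}$ follow it;
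- when the fault set is in $\mathcal F$ and no fault-free node raises a flag, the receivers' values satisfy agreement and validity.

**Phase 2: Failure Detection.** The flags are reliably announced. If none is raised, the receivers output their values.

**Phase 3: Dispute Control.** Otherwise the instance is completed by a slow procedure that also shrinks $\mathcal F$.

**Lemma 1.** *Suppose that for every suspect family with $s\in\mathcal G_{\mathcal F}$, every $\eta>0$ and all large $L$, some correct transfer takes at most $(1+\eta)L/R$ slots. Then $C_{BM}\ge R$.*

The proof is in Appendix A.

## 3 Coded Transfer for One Fault

Let $R$ be the capacity claimed in Theorem 1 or 2, and put $d=2R$. Fix $\mathcal F$ with $s\in\mathcal G_{\mathcal F}$. In Sections 3 and 4, "node" means a node of $\mathcal G_{\mathcal F}$. A node $a$ is a *suspect* if $\{a\}\in\mathcal F$.

Replace each link by $2z_e$ parallel *edges*, each carrying half a bit per slot. Discard the edges entering $s$, and call the resulting edge set $E$.

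For every receiver $t$ and suspect $a\ne s,t$, there are $d$ edge-disjoint paths from $s$ to $t$ that avoid $a$. This follows from (1) and $R\le\gamma_0$.

Every receiver $t$ also has $d$ edge-disjoint paths from $s$ when there is no such suspect. If some member of $\mathcal F$ avoids both $s$ and $t$, use (1) again. Otherwise $\mathcal F=\{\{s\},\{t\}\}$, which occurs only in Theorem 1, and $R\le\gamma_1$ applies.

### 3.1 Paths between Receivers

The next two lemmas deal with a faulty source. They are proved in Appendix B. Only the first uses balance.

**Lemma 2.** *Under the assumptions of Theorem 1, the edges of $\mathcal G-s$ contain a family $\mathcal P$ of edge-disjoint simple directed paths, each joining two distinct receivers. Viewed as undirected edges on $\mathcal T$, the paths form a multigraph of edge connectivity exactly $d$.*

**Lemma 3.** *For such a family there are row vectors $c_P\in\mathbb Q^d$, $P\in\mathcal P$, with the following property. Let $X_t$, $t\in\mathcal T$, be real $d\times K$ matrices with the same value of $X_tX_t^\top$. If $c_PX_t=c_PX_{t'}$ whenever $P$ joins $t$ and $t'$, then all $X_t$ are equal.*

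If $s$ is a suspect, these paths are available by (1), and we fix $\mathcal P$ and the $c_P$. Otherwise put $\mathcal P=\emptyset$.

### 3.2 The Coding Rule

Receiver $t$ owns the *ports* $(t,1),\dots,(t,d)$, and one port $P$ for each path of $\mathcal P$ that ends at $t$. For each port $\pi$ and edge $e\in E$ we define a coefficient $\theta_{\pi,e}$:

- the coefficients $\theta_{(t,i),e}$ are distinct indeterminates;
- $\theta_{P,e}=\tau$ if $e\in P$, and $\theta_{P,e}=0$ otherwise, where $\tau$ is one more indeterminate.

Let $\mathcal R$ be the ring of formal power series over $\mathbb Q$ in these indeterminates. Let $\mathfrak m$ be the ideal of series with no constant term.

The input will be a matrix $x\in\mathcal R^{d\times K}$, and edge $e$ will carry a *label* $y_e\in\mathcal R^{1\times K}$. We use the following matrices.

- $B$ has entry $B_{\pi,e}=\theta_{\pi,e}$ if $e$ enters the owner of $\pi$, and $0$ otherwise. Port $\pi$ *reads* $(By)_\pi$.
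- $\Theta_v$ consists of the columns of $(\theta_{\pi,e})$ for the edges entering $v$.
- $\iota_v$ consists of the columns of the $E\times E$ identity matrix for the edges leaving $v$.
- $W_v$ has one row per port and $d$ columns. Row $(t,i)$ of $W_s$ is the $i$-th unit vector. If $P$ starts at $v$, row $P$ of $W_v$ is $\tau^\lambda c_P$. All other rows are zero. The integer $\lambda\ge1$ is fixed below.

Node $v$ follows the rule
$$y_{\mathrm{out}(v)}=T_v^\top\big(\Theta_v\,y_{\mathrm{in}(v)}+W_vx_v\big).\tag{2}$$
Here $x_s=x$, and $x_t$ is the value decoded by receiver $t$. Relays need no value, since $W_v=0$ for them.

The matrix $T_v$ describes how the outgoing labels of $v$ affect the ports of the other nodes, along routes that do not return to $v$. It depends on the rules of all other nodes, so we define these matrices together. For an $E\times E$ matrix $M$ over $\mathfrak m$, let $M^{(v)}$ be $M$ with the rows of the edges leaving $v$ set to zero. Let $B^{(v)}$ be $B$ with the rows owned by $v$ set to zero. We require
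$$T_v=B^{(v)}\big(I-M^{(v)}\big)^{-1}\iota_v,\qquad M_{\mathrm{out}(v),\mathrm{in}(v)}=T_v^\top\Theta_v,\tag{3}$$
with all other entries of $M$ zero.

System (3) has a unique solution. Indeed, $\Theta_v$ has entries in $\mathfrak m$, so $M$ modulo $\mathfrak m^j$ determines $T_v^\top\Theta_v$ modulo $\mathfrak m^{j+1}$. Iteration therefore converges to a unique fixed point.

If all nodes use $x_v=x$, the unique solution of (2) is
$$y=Cx,\qquad C=(I-M)^{-1}\sum_v\iota_vT_v^\top W_v .$$
Let $G_t$ be the $d\times d$ matrix formed by rows $(t,1),\dots,(t,d)$ of $BC$.

#### Salient Feature of the Coding Rule

Over the reals, a vector in the image of $T^\top$ is the shortest vector with its image under $T$. By analogy, (2) makes each node send the shortest labels that have the intended effect on the receivers. A faulty node can inject errors that no receiver sees. However, it cannot use them to shorten its labels and so compensate for other errors. This is why checking inner products will suffice.

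The rule still contains routing as a special case.

**Lemma 4.** *Substitute either $0$ or a single indeterminate $\sigma$ for each indeterminate. Suppose that for each port $\pi$, the edges with $\theta_{\pi,e}\ne0$ now form a simple path $P_\pi$ ending at the owner of $\pi$, or the empty set. Suppose also that these paths are edge-disjoint. Then, after the substitution:*

- *$M_{e',e}$ is a power of $\sigma$ if $e'$ follows $e$ on one of the paths, and is zero otherwise;*
- *for $e$ leaving $v$, $(T_v)_{\pi,e}$ is a power of $\sigma$ if $e\in P_\pi$, and is zero otherwise.*

**Proof.** The substituted system (3) also has a unique solution, so it suffices to exhibit one. Put $n_e=1$ for the last edge of each path. If $e'$ follows $e$, put $n_e=2n_{e'}+1$ and $M_{e',e}=\sigma^{n_{e'}+1}$. Set the other entries of $M$ to zero.

A simple path does not return to a node it has left. So the first equation of (3) gives $(T_v)_{\pi,e}=\sigma^{n_e}$ for $e\in P_\pi$, and zero otherwise. The second equation then holds. ∎

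#### Choice of Parameter $\lambda$

Take $d$ edge-disjoint simple paths $P_1,\dots,P_d$ from $s$ to $t$. Substitute $\sigma$ for $\theta_{(t,i),e}$ when $e\in P_i$, and $0$ for every other indeterminate, including $\tau$. By Lemma 4, $G_t$ becomes diagonal with nonzero diagonal entries. Hence:

> **(D)** For each receiver $t$, $\det G_t$ has a monomial that does not contain $\tau$. For each suspect $a\ne s,t$, it has one that contains neither $\tau$ nor any $\theta_{\pi,e}$ with $e$ leaving $a$.

The terms of $\det G_t$ without $\tau$ do not depend on $\lambda$. Choose one monomial for each case of (D), and let $\lambda$ exceed all their degrees.

### 3.3 Sending the Labels

Let $V_\ell$ be the rational span of the products of at most $\ell$ entries of $C$, including the empty product. Fix $\ell$ and a basis of $V_\ell$, and put $D=d\dim V_\ell$.

An *input* is a $D\times K$ matrix $X$ of integers in $[0,2^K)$. We read it as the coordinates of a matrix $x\in V_\ell^{d\times K}$. The labels $C_ex$ then lie in $V_{\ell+1}^K$.

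Choose a basis of $V_{\ell+1}$ whose members in $\mathfrak m^j$ span $V_{\ell+1}\cap\mathfrak m^j$, for every $j$. The *level* of a basis vector is the largest $j$ for which it lies in $\mathfrak m^j$. Knowing a label's coordinates of level below $j$ is the same as knowing the label modulo $\mathfrak m^j$. After rescaling this basis, the coordinate matrix of $C_ex$ is $L_eX$ for a fixed integer matrix $L_e$.

Among the labelings $y=Cx$, the incoming labels of a node $v\ne s$ modulo $\mathfrak m^j$ determine its outgoing labels modulo $\mathfrak m^{j+1}$. For the first term of (2), this holds because $\Theta_v$ has entries in $\mathfrak m$. For the second, suppose $x$ and $x'$ give receiver $t$ the same incoming labels modulo $\mathfrak m^j$. Then $\det(G_t)(x-x')\equiv0$ modulo $\mathfrak m^j$. Since $\det G_t$ has a monomial of degree below $\lambda$, we get $\tau^\lambda(x-x')\equiv0$ modulo $\mathfrak m^{j+1}$.

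The labels can therefore be sent level by level, even when the network has cycles.

> **Algorithm 1: Coded Transfer**
>
> 1. The source reliably announces $\Gamma=XX^\top$.
> 2. For $j=0,1,\dots$ up to the highest level, every node sends the level-$j$ coordinates of its outgoing labels. If the data it has received fits no input, it sends zeros.
> 3. A node $v\ne s$ raises its flag unless all of the following hold:
>    - (a) the coordinate matrix $Y_e$ of each incoming label satisfies $Y_eY_e^\top=L_e\Gamma L_e^\top$;
>    - (b) if $v$ is a receiver, there is an input $X_v$ with $X_vX_v^\top=\Gamma$ such that each incoming label equals $C_ex_v$;
>    - (c) the labels it sent and received satisfy (2).
>
> The value of receiver $t$ is $X_t$, which is unique because $\det G_t\ne0$.

## 4 Correctness of the Coded Transfer

If all nodes follow Algorithm 1, the labels are $Cx$, no flag is raised, and each receiver obtains $X$.

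Now suppose that a suspect $a$ is faulty and no other node raises a flag. If $a\ne s$, let $x$ be the source's input. If $a=s$, let $x$ be the value of one fixed receiver. In both cases $x$ has header $\Gamma$.

Let $\tilde y$ be the labels actually carried, and put
$$y=Cx,\qquad \Delta=\tilde y-y,\qquad \varepsilon=\Delta_{\mathrm{out}(a)},\qquad \delta_t=x_t-x\quad(t\ne a).$$
We must show that $\delta=(\delta_t)_{t\neq a}$ is zero.

Every fault-free node satisfies (2), so
$$\Delta=M^{(a)}\Delta+\iota_a\varepsilon+\sum_{t'\ne a}\iota_{t'}T_{t'}^\top W_{t'}\delta_{t'} .$$
Put $S_{t'}=B(I-M^{(a)})^{-1}\iota_{t'}T_{t'}^\top W_{t'}$. For each port $\pi$ owned by a receiver $t\ne a$, check (b) gives $(B\Delta)_\pi=(BC)_\pi\delta_t$. Therefore
$$(BC)_\pi\,\delta_t=(T_a\varepsilon)_\pi+\sum_{t'\ne a}(S_{t'}\delta_{t'})_\pi .\tag{4}$$

Give the indeterminates positive integer weights. The *order* of a series or matrix is the least weighted degree of a monomial occurring in it, with $\operatorname{ord}0=\infty$. Orders add under multiplication of series. For matrices $p,q$ of the same shape, let $\langle p,q\rangle$ be the sum of the products of corresponding entries. Write $p[\beta]$ for the coefficient of the monomial $\beta$ in $p$.

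**Lemma 5.** *For every choice of weights, $\operatorname{ord}\varepsilon\ge\operatorname{ord}\delta$.*

**Proof.** Check (a) gives $\langle\tilde y_e,\tilde y_e\rangle=\langle y_e,y_e\rangle$ for each edge $e$ leaving $a$. By (2), $y_{\mathrm{out}(a)}=T_a^\top Ax$ for some matrix $A$ over $\mathcal R$. Hence
$$\langle\varepsilon,\varepsilon\rangle=-2\langle y_{\mathrm{out}(a)},\varepsilon\rangle=-2\langle Ax,T_a\varepsilon\rangle.\tag{5}$$
The rows of $T_a$ owned by $a$ are zero. Equation (4) expresses every other row of $T_a\varepsilon$ linearly in $\delta$ over $\mathcal R$. So the right side of (5) is an $\mathcal R$-linear combination of products $\langle x^i,\delta_t^j\rangle$, where superscripts denote rows.

Let $\nu=\operatorname{ord}\delta$, and consider a term $\langle x^i[\beta],\delta_t^j[\beta']\rangle$ of such a product. It is zero if $\beta'$ has degree below $\nu$. If $\beta$ has degree below $\nu$, then $x_t[\beta]=x[\beta]$, and the term equals
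$$\langle x_t^i[\beta],x_t^j[\beta']\rangle-\langle x^i[\beta],x^j[\beta']\rangle .$$
This is also zero. Each coefficient vector is a fixed linear combination of the rows of the input, and $X_tX_t^\top=XX^\top$.

The right side of (5) thus has order at least $2\nu$. The left side has order exactly $2\operatorname{ord}\varepsilon$, because a sum of squares of real polynomials vanishes only if they all do. ∎

**Lemma 6.** *Algorithm 1 is correct for $\mathcal F$.*

**Proof.** Suppose $\delta\ne0$. In each case below we choose weights and put $\nu=\operatorname{ord}\delta<\infty$. By Lemma 5, $\operatorname{ord}\varepsilon\ge\nu$.

*Case 1: $a\ne s$.* Give weight $\lambda$ to $\tau$ and to every $\theta_{(t,i),e}$ with $e$ leaving $a$. Give weight $1$ to the other indeterminates.

For $e$ leaving $a$, column $e$ of $B$ and column $e$ of $M$ have order at least $\lambda$. Since
$$T_a=B^{(a)}\iota_a+B^{(a)}(I-M^{(a)})^{-1}M^{(a)}\iota_a,$$
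we have $\operatorname{ord}T_a\ge\lambda$. Each $S_{t'}$ is divisible by $\tau$. So (4) gives $\operatorname{ord}(G_t\delta_t)\ge\nu+\lambda$ for every $t\ne a$.

By (D), $\operatorname{ord}\det G_t<\lambda$. Multiplying by the adjugate of $G_t$ gives $\operatorname{ord}\delta_t>\nu$ for every $t\ne a$, a contradiction.

*Case 2: $a=s$.* Set all $\theta_{(t,i),e}$ to zero, and apply Lemma 4 to $\mathcal P$ with $\sigma=\tau$. No path of $\mathcal P$ contains an edge leaving $s$, so $T_s$ becomes zero. If $P$ runs from $t'$ to $t$, then $(BC)_P$ and $(S_{t'})_P$ both become $\tau^{k_P}c_P$ for some integer $k_P$. The rows $(S_{t''})_P$ with $t''\ne t'$ become zero.

Give $\tau$ weight $1$, and give all other indeterminates a weight $w>\max_Pk_P$. Then (4) yields
$$\operatorname{ord}\big(\tau^{k_P}c_P(\delta_t-\delta_{t'})\big)\ge\nu+w .$$
So for every monomial $\beta$ of degree $\nu$, we have $c_Px_t[\beta]=c_Px_{t'}[\beta]$ along every path. The matrices $x_t[\beta]\,x_t[\beta]^\top$ are all equal, since $\Gamma$ determines them.

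By Lemma 3, all $x_t[\beta]$ are equal. One of the $x_t$ is $x$, so $\delta[\beta]=0$. This holds for every $\beta$ of degree $\nu$, a contradiction. ∎

## 5 Throughput and Capacity for One Fault

### 5.1 A Lower Bound on Throughput

Fix $\ell$ and let $K\to\infty$. An input has $dK^2\dim V_\ell$ bits. The header has $O(K)$ bits. Each entry of $L_eX$ is sent in $K+O(1)$ bits, and all edges work in parallel. The transfer therefore takes $2K^2\dim V_{\ell+1}+O(K)$ slots, and its rate tends to
$$R\cdot\frac{\dim V_\ell}{\dim V_{\ell+1}}.$$

The ring $\mathcal R$ is commutative, so $\dim V_\ell$ is bounded by a polynomial in $\ell$. Hence the ratio is arbitrarily close to $1$ for suitable $\ell$. Other input lengths can be padded at negligible cost. Lemmas 1 and 6 give $C_{BM}\ge R$.

### 5.2 An Upper Bound on Capacity

These arguments adapt those of [1]. Regard $Q$ instances completed in $\omega$ slots as one input of $LQ$ bits.

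**Lemma 7 (Splicing).** *Let $F$ be an allowed fault set, for any $f$. Assign an input $x_v$ to each node $v\notin F$. Suppose each link $(u,v)$ of $\mathcal G-F$ has the same transcript in the fault-free executions on $x_u$ and on $x_v$. Then all nodes of $(\mathcal T\cup\{s\})\setminus F$ are assigned the same input.*

**Proof.** If $s\notin F$, give it input $x_s$. Let the nodes of $F$ send to each $v$ what they send to it in the execution on $x_v$. By induction on time, each $v\notin F$ behaves as in that execution. Receiver $t$ thus outputs $x_t$. Now apply agreement and validity. ∎

*The bound $\gamma_0$.* Let $v$ be faulty and silent. The transcript on any cut from $s$ to $t$ in $\mathcal G-v$ must determine the input. So $LQ\le\gamma_0\omega$.

The next two bounds apply in the setting of Theorem 1.

*The bound $\gamma_1$.* Let all nodes follow the algorithm, except that link $(s,t)$ delivers only zeros. To another receiver $t'$, this looks like an execution in which a faulty $t$ ignores that link. So $t'$ outputs the input. It is also an execution with $s$ faulty, so $t$ agrees with $t'$. Hence $LQ\le\gamma_1\omega$.

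*The bound $U$.* If $LQ>U\omega$, two different inputs have the same fault-free transcript on a cut attaining $U$. Assign one input to each side. This contradicts Lemma 7 with $F=\{s\}$.

This proves Theorems 1 and 2. ∎

## 6 Two or More Faults

Lemma 5 needs all nodes other than $a$ to carry its errors faithfully toward the receivers. A second faulty node can intercept them. We use this to encode an undecidable problem.

A function on the subsets of a finite set is *almost entropic* if it is a pointwise limit of joint entropy functions of finitely valued random variables. These functions form a closed convex cone and satisfy the Shannon inequalities. We use the following result.

**Theorem (Yashfe [16]).** *No algorithm decides whether a given integer-valued set function is almost entropic.*

**Proof sketch for Theorem 3.** The complete proof is in Appendix C. We turn the set function into a network coding problem, and embed that problem in a network with two critical fault sets. One forces certain transcripts to be independent. The other forces a key to be recovered after it has been masked by a message. Together they force the embedded network to deliver that message. Conversely, a solution of the coding problem gives correct transfers for every suspect family.

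## 7 Conclusion

With one Byzantine node, error-free multicast has a max-flow min-cut theorem when the relays are balanced or the source is trusted. With two, exact capacity in directed networks is undecidable even for one receiver.

Two cases remain open. One is a single fault with several receivers, an untrusted source and unbalanced relays. The other is two or more faults in symmetric networks. Our transfers need large inputs, and we make no claim about their computational efficiency.

## References

1. G. Liang and N. Vaidya. Network-aware Byzantine broadcast in point-to-point networks using local linear coding. arXiv:1106.1845.
2. M. Pease, R. Shostak and L. Lamport. Reaching agreement in the presence of faults. *J. ACM*, 1980.
3. D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 1982.
4. Z. Beerliová-Trubíniová and M. Hirt. Efficient multi-party computation with dispute control. *TCC*, 2006.
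5. R. Ahlswede, N. Cai, S.-Y. R. Li and R. Yeung. Network information flow. *IEEE Trans. Inf. Theory*, 2000.
6. R. Koetter and M. Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Netw.*, 2003.
7. O. Kosut, L. Tong and D. Tse. Polytope codes against adversaries in networks. arXiv:1112.3307.
8. X. Fan, O. Kosut and A. Wagner. Variable packet-error coding. arXiv:1608.01408.
9. S. Kim, T. Ho, M. Effros and S. Avestimehr. Network error correction with unequal link capacities. arXiv:1011.3870.
10. P. Tian, S. Jaggi, M. Bakshi and O. Kosut. Arbitrarily varying networks: capacity-achieving computationally efficient codes. arXiv:1605.01834.
11. W. Huang, T. Ho, M. Langberg and J. Kliewer. Single-source/sink network error correction is as hard as multiple-unicast. arXiv:1410.1905.
12. N. Alon, K. Efremenko and B. Sudakov. Testing equality in communication graphs. arXiv:1605.01658.
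13. L. Lovász, M. Saks and A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, 1989; correction, 2000.
14. P. Vrana and M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. arXiv:1603.03964.
15. L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 1976.
16. G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302.
17. T. Chan and A. Grant. Dualities between entropy functions and network codes. *IEEE Trans. Inf. Theory*, 2008.
18. R. Dougherty and K. Zeger. Nonreversibility and equivalent constructions of multiple-unicast networks. *IEEE Trans. Inf. Theory*, 2006.
19. G. Liang and N. Vaidya. Capacity of Byzantine agreement with finite link capacity. *INFOCOM*, 2011.

# Appendices

## A Dispute Control

**Proof of Lemma 1.** In Phase 3 the source reliably announces its input, which becomes the output. Every node of $\mathcal G_{\mathcal F}$ reliably announces the data it sent and received.

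Suppose the claims agreed on every link and were consistent with each node's program, including the header and flags. They would then describe a fault-free transfer with a raised flag, which is impossible.

So some node or link of $\mathcal G_{\mathcal F}$ shows an inconsistency, and the fault set must meet it. Keep only the members of $\mathcal F$ that meet it. By the definition of $\mathcal G_{\mathcal F}$, at least one member is discarded.

Phase 3 thus occurs $O(1)$ times, at a cost of $O(L)$ slots each. In total, $Q$ instances take at most $Q\big((1+\eta)L/R+O(1)\big)+O(L)$ slots. Let $Q\to\infty$, then $L\to\infty$, then $\eta\to0$. ∎

## B Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We adapt the splitting argument of [15]. Let $\partial(X)$ count the edges between $X$ and its complement, in both directions. Call $X$ *separating* if both $X$ and its complement contain receivers. We maintain three properties: all degrees are even, all relays are balanced, and $\partial(X)\ge2U$ for separating $X$. Loops are discarded.

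Let $(u,v)$ be an edge entering a relay $v$. We replace it and an edge $(v,w)$ by one edge $(u,w)$. For $X\not\ni v$, this lowers $\partial(X)$ by $2$ if $u,w\in X$, and otherwise leaves it unchanged. All cuts are even. So it suffices to choose $w$ outside every *tight* set, meaning a separating set $X$ with $u\in X$, $v\notin X$ and $\partial(X)=2U$.

Let $X$ and $Y$ be tight. The edge $(u,v)$ gives
$$\partial(X)+\partial(Y)\ge\partial(X\setminus Y)+\partial(Y\setminus X)+2,$$
so the two differences cannot both be separating. Then $X\cap Y$ and $X\cup Y$ are both separating, and submodularity shows that $X\cup Y$ is tight.

If tight sets exist, there is therefore a largest one, $X$. Since $\partial(X\cup\{v\})\ge\partial(X)$, at most half of the edges at $v$ meet $X$. One of those enters $v$, and half of all edges at $v$ leave it. So some edge $(v,w)$ has $w\notin X$.

Continue until all relays are isolated. The remaining edges represent edge-disjoint walks between receivers, which we shorten to simple paths. Finally, discard paths until the edge connectivity is exactly $d\le2U$. ∎

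**Proof of Lemma 3.** Let $m=|\mathcal P|$. We use the rational form [14, Theorem 3] of the theorem of [13]. It states that the edges of a multigraph with $m$ edges and edge connectivity $d$ can be assigned vectors $a_P\in\mathbb Q^{m-d}$ such that:

- any $m-d$ of the vectors are linearly independent;
- edges with no common end receive orthogonal vectors.

Let $A$ have columns $a_P$. Let $Z$ be a rational $m\times d$ matrix whose columns are a basis of $\ker A$, and let the $c_P$ be its rows. Any $d$ rows are independent, because a kernel vector with $d$ zero entries is zero.

Let $Y$ have rows $Y_P=c_PX_t$, where $t$ is either end of $P$. Fix a receiver $t_0$. If $P$ and $P'$ share an end, then $\langle Y_P,Y_{P'}\rangle=c_PX_{t_0}X_{t_0}^\top c_{P'}^\top$. Hence
$$\|AY\|^2=\sum_{P,P'}\langle a_P,a_{P'}\rangle\langle Y_P,Y_{P'}\rangle=\|AZX_{t_0}\|^2=0 .$$
So $Y=ZX$ for some $X$. Each receiver is an end of at least $d$ paths, which gives $X_t=X$. ∎

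## C Proof of Theorem 3

For an almost entropic function $H$, say that $P$ *determines* $v$ if $H(v\mid P)=0$. We use the following fact twice.

> **(M)** Suppose $H(g)\le H(\mu\mid v,P)$, $(g,P)$ determines $\mu$, and $(g,\mu,P)$ determines $v$. Then $P$ determines $v$.

Indeed, $H(v\mid P)+H(\mu\mid v,P)=H(v,\mu\mid P)\le H(g)$.

### C.1 Coding Problems

A *coding problem* is a finite list of variables $v$ with positive integer sizes $|v|$. Some are *messages* $m_1,\dots,m_p$. Each of the others has a set of earlier variables as *parents*. Each message $m_j$ has one *demand set* $P_j$ of variables.

The problem is *solvable* if, for every $\eta>0$ and all large $b$, there is a code with these properties:

- each $m_j$ is an arbitrary string of $|m_j|b$ bits;
- each other variable $v$ is a function of its parents and has at most $(|v|+\eta)b$ bits;
- $m_j$ can always be recovered from $P_j$.

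The problem is *feasible* if some almost entropic $H$ satisfies $H(v)\le|v|$ and $H(m_1,\dots,m_p)=\sum_j|m_j|$, with each non-message determined by its parents and each $m_j$ determined by $P_j$.

The next lemma uses ideas from [17, 18].

**Lemma 8.** *From an integer polymatroid $h$ on $[r]$ with every $h(\{i\})\ge1$, one can compute a coding problem that is solvable if $h$ is almost entropic, and infeasible otherwise. Every non-message variable is in a demand set or is an ancestor of a member of one.*

These assumptions on $h$ lose nothing. Almost entropic functions are polymatroids, and elements of rank zero can be dropped.

**Proof.** Take a message $u$ of size $\rho=h([r])+1$. For each nonempty $A\subseteq[r]$, take variables $y_A$ and $e_A$ with parent $u$ and sizes $h(A)$ and $\rho-h(A)$. Write $y_i,e_i$ when $A=\{i\}$. We wish to enforce the requirements
$$\{y_i:i\in A\}\cup\{e_A\}\text{ determines }u,\qquad y_A\text{ determines }y_i\quad(i\in A).\tag{6}$$

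For each target $v\in\{y_1,\dots,y_r,u\}$, list the sets $Q_1,\dots,Q_c$ required to determine it, and put $v^0=v$. For $l=1,\dots,c$, add three variables of size $|v|$:

- a message $\mu_l$ with demand set $\{g_l\}\cup Q_l$;
- a variable $g_l$ with parents $v^{l-1},\mu_l$;
- a variable $v^l$ with parents $g_l,\mu_l$.

Write $v^*=v^c$. The list for $u$ also includes the sets $\{y_i^*,e_i\}$. The demand set of $u$ is $\{u^*\}$.

*Suppose $h$ is almost entropic.* Take random variables whose joint entropies are within $\eta$ of $h$. Take a type class of sequences of length $b$ whose type approximates their distribution. Its projection to the coordinates in $A$ has $2^{(h(A)\pm O(\eta))b}$ elements, and all fibers have equal size.

Encode $u$ injectively as a member of the class together with $(1+O(\eta))b$ further bits. Let $y_A$ be the projection. Let $e_A$ consist of the position within the fiber and the further bits. Put $v^l=v$ and $g_l=v\oplus\mu_l$, padding as needed. This solves the problem.

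*Suppose the problem is feasible.* Let $\mu$ denote all messages other than $u$. Assume that $(v^*,\mu)$ determines the target $v$. Then so does $(g_l,\mu)$. Apply (M) to $g_l$ and $\mu_l$, with $P$ consisting of $Q_l$ and all of $\mu$ except $\mu_l$. The first hypothesis holds because $\mu_l$ is independent of $(v,P)$. We conclude that $(Q_l,\mu)$ determines $v$.

The assumption holds for $v=u$. So $(y_i^*,e_i,\mu)$ determines $u$, and
$$H(y_i^*\mid\mu)\ge h(\{i\})\ge H(y_i\mid\mu).$$
Since $(y_i,\mu)$ determines $y_i^*$, the assumption holds for $v=y_i$ too.

Thus (6) holds conditionally on $\mu$. It then holds unconditionally, because its variables are determined by $u$, which is independent of $\mu$. The two parts of (6) give $H(y_i:i\in A)\ge h(A)$ and $H(y_i:i\in A)\le h(A)$. So $h$ is almost entropic. ∎

### C.2 Construction of the Network

Take the problem from Lemma 8, and put $k=\sum_j|m_j|$ and $N=100(k+f)$. Add the following variables:

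- $\kappa_j,w_j,r_j,q_j$ of size $|m_j|$, for $1\le j\le p$;
- $\kappa_0,r_0,q_0$ of size $1$;
- $z$ of size $2k+2$.

Each variable $v$, old or new, has two *clusters* $v^-$ and $v^+$ of $N$ nodes. All $N^2$ links from $v^-$ to $v^+$ are present, with capacity $|v|$.

The remaining nodes are the source $s$, the receiver $t$, four nodes $a,a',b,b'$, a cluster $O$ of $N$ nodes, a set $J$ of $f-2$ spare nodes, and $2f+1$ *controllers*. The $i$-th controller has a link of capacity $1$ from the $i$-th node of $O$.

All other links have capacity $N^2\sum_v|v|$. A variable $v$ is *fed by* a variable $u$ if all links from $u^+$ to $v^-$ are present. It is fed by a node if that node has links to all of $v^-$. Old non-message variables are fed by their parents. The other connections are:

| Variable $v$ | Fed by | Every node of $v^+$ also has links to |
|---|---|---|
| $m_j$ | $a$ | |
| $\kappa_j$, $j\ge1$ | $s$ | |
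| $w_j$ | $\kappa_j,\ m_j$ | $a'$ |
| $r_j$, $j\ge1$ | $w_j,\ P_j$ | $a'$ |
| $\kappa_0$ | $s$ | $a'$ |
| $r_0$ | $\kappa_0,\ a$ | $a'$ |
| $q_j$, $j\ge0$ | $r_j,\ a$ | all of $O$ |
| $z$ | $b,\ b'$ | all of $O$ |

Finally, add all links:

- from $s$ to $\{a,b,b'\}\cup J$;
- from $\{a',t\}\cup J$ to $O$, and within $O$;
- from $O\cup J$ to $t$;
- from each controller to every other node.

After any $2f$ nodes are removed, some controller survives together with its in-neighbor in $O$. Every surviving node still reaches $O$, and that controller reaches every node. So the connectivity is at least $2f+1$.

Put
$$R=(3k+\tfrac52)N^2+2f+1 .$$
We show that $C_{BM}\ge R$ implies feasibility, and that solvability implies $C_{BM}\ge R$. Theorem 3 then follows from Lemma 8 and Yashfe's theorem.

### C.3 $C_{BM}\ge R$ Implies Feasibility

Take algorithms that send at least $(R-o(1))\omega$ bits in $\omega$ slots. Fix the most frequent fault-free transcript on the $2f+1$ links from $O$ to the controllers. Let $x$ be uniform on the inputs that produce it. The controllers behave identically on all these inputs.

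Measure entropy in units of $N^2\omega$ bits, so that $H(x)\ge3k+\frac52-o(1)$. Identify each variable $v$ with the fault-free transcript from $v^-$ to $v^+$. Then $H(v)\le|v|$, and everything that $v^+$ sends is a function of $v$. In particular, a variable fed only by variables is a function of them. Write $m,\kappa,w,r,q$ for the tuples indexed by $j\ge1$.

*Fault set $J\cup\{b,b'\}$.* Suppose two inputs $x,x'$ agree on $w,r,q,\kappa_0,r_0,q_0$. Assign $x'$ to $z^-,z^+,a',O,t$, and $x$ to all other nodes. Lemma 7 gives $x=x'$. Hence
$$H(x)\le H(w,r,q)+H(\kappa_0,r_0,q_0).\tag{7}$$

*Fault set $J\cup\{a,a'\}$.* Given $x$, draw $\tilde r$ from the conditional distribution of $r$ given $(\kappa,q)$. Independently, draw $\tilde r_0$ from that of $r_0$ given $(\kappa_0,q_0)$. We claim that $(z,\tilde r,\tilde r_0)$ determines $x$.

Suppose one value of this triple can arise from both $x$ and $x'$. Then there are inputs $x_1,x_2$ with
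$$\kappa(x_1)=\kappa(x),\qquad r(x_1)=r(x_2),\qquad q(x_2)=q(x').$$
There are similar inputs $x_3,x_4$ for $\kappa_0,r_0,q_0$. Assign:

- $x$ to $s,b,b',z^-$ and all $\kappa_j^-$, $j\ge0$;
- $x'$ to $z^+,O,t$, the controllers and all $q_j^+$, $j\ge0$;
- $x_3$ to $\kappa_0^+,r_0^-,r_0^+$, and $x_4$ to $q_0^-$;
- $x_2$ to $q_j^-$ for $j\ge1$, and $x_1$ to all remaining clusters.

Every link between fault-free nodes is consistent, so Lemma 7 gives $x=x'$. This proves the claim. Since $\tilde r$ and $\tilde r_0$ are independent given $x$, it follows that
$$H(x)\le H(z)+I(r;\kappa,q)+I(r_0;\kappa_0,q_0).\tag{8}$$

We have $H(z)\le2k+2$ and
$$H(\kappa_0,r_0,q_0)+I(r_0;\kappa_0,q_0)=H(r_0)+H(\kappa_0,q_0)\le3.$$
Add (7) and (8), and pass to a convergent subsequence of the entropy functions. The limit is almost entropic and satisfies $H(w,r,q)+I(r;\kappa,q)\ge4k$. The two terms are at most $3k$ and $k$, so
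$$H(w,r,q)=3k,\qquad H(r\mid\kappa,q)=0 .$$

Since $(\kappa,m)$ determines $(w,r)$, the variables $\kappa_j,m_j,q_j$ for $j\ge1$ are independent and have full entropy. Both $(\kappa_j,m)$ and $(\kappa,q)$ determine $r_j$, so
$$H(r_j\mid\kappa_j)\le I(m;\kappa,q\mid\kappa_j)=0.$$
As $H(r_j)=|m_j|$, the variable $r_j$ in turn determines $\kappa_j$. Hence $(w_j,P_j)$ determines $\kappa_j$.

Also $H(w_j,\kappa_j)\ge H(w_j,r_j)=H(m_j,\kappa_j)$, and $(m_j,\kappa_j)$ determines $w_j$. So $(w_j,\kappa_j)$ determines $m_j$. By (M) with $g=w_j$ and $\mu=\kappa_j$, the set $P_j$ determines $m_j$. The coding problem is feasible.

### C.4 Solvability Implies $C_{BM}\ge R$

We apply Lemma 1, and may assume that $s$ and $t$ are fault-free.

*Spare nodes.* Every transfer sends a copy of the input from $s$ to $t$ through each undeleted spare node. The receiver raises its flag unless these copies equal its value. This handles every fault set that does not contain $J$.

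It remains to handle $\mathcal F'=\{F\setminus J:J\subseteq F\in\mathcal F\}$. If $\mathcal F'$ is empty, the copies alone suffice. Otherwise $\mathcal F'$ is a suspect family for two faults in $\mathcal G-J$. Whatever it leaves undeleted lies in $\mathcal G_{\mathcal F}$. From now on, deletions and fault sets refer to $\mathcal F'$.

No link joins $\{a,a'\}$ to $\{b,b'\}$. So either $\mathcal F'$ is the initial family, or it omits at least one of these two pairs.

*Lanes.* A *lane* is a choice of one node from each cluster. Let $\Lambda$ be the number of lanes. A cluster node lies on $\Lambda/N$ lanes, and a link from $v^-$ to $v^+$ lies on $\Lambda/N^2$.

A *symbol* is a vector of $K$ integers of $K$ bits each; integer combinations below need $K+O(1)$ bits per entry. In one block, each lane carries $|v|$ symbols for each variable $v$, up to the factor $1+\eta$ in the solution of the coding problem. The data passes through a bounded number of hops, so we pipeline many blocks. The time per block is then arbitrarily close to $K^2\Lambda/N^2$ in ratio. It therefore suffices to deliver
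$$D=(3k+\tfrac52)\Lambda+D_0,\qquad D_0=(2f+1)\Lambda/N^2,$$
symbols per block. A lane is *clean* if it contains no faulty node.

**Case I: the initial family.** Call half of the lanes *tied* and the others *free*. The input consists of:

- $3k+2$ symbols $m,\kappa,q,\kappa_0,q_0$ for each lane;
- one symbol $r_0$ for each free lane;
- $D_0$ extra symbols.

The source sends $\kappa,\kappa_0$ directly. It sends $m,q,q_0$ and the free $r_0$ through $a$. Each lane runs the solution of the coding problem and puts $w_j=m_j\oplus\kappa_j$. Its node in $r_j^-$ decodes $m_j$ and obtains $r_j=\kappa_j$. In a clean lane this works whatever $a$ supplies as $m$. Tied lanes forward $r_0=\kappa_0$.

Pair each symbol of $\kappa$ with the corresponding symbol of $q$. In tied lanes also pair $\kappa_0$ with $q_0$. For each pair $(\alpha,\beta)$, the header contains $\langle\alpha,\alpha\rangle$ and $\langle\alpha,\beta\rangle$. The lane's node in $q_j^-$ receives both symbols, checks their inner product, and forwards $\beta$.

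In each lane, $z$ carries $\alpha+\beta$ for each of the lane's pairs. Its remaining symbols are *parities*, $k+1$ in a tied lane and $k+2$ in a free lane. Parities are integer combinations of all $D$ symbols, taken from a matrix whose square submatrices are all nonsingular. The source sends $z$ through both $b$ and $b'$, and the node in $z^-$ compares the copies.

The receiver obtains $w,r,q,\kappa_0,r_0,q_0,z$ through each lane's node in $O$. It raises its flag unless they and the header fit an input $\hat x$. Such an input is unique. It then returns $D_0$ further parities of $\hat x$ through the controllers to $s$, which checks them.

Suppose no fault-free node raises a flag. Call a symbol *right* if it is the same for $x$ and $\hat x$. To show $\hat x=x$, it suffices to have as many right parities as input symbols not yet known to be right.

- *Fault set $\{b,b'\}$.* All lane symbols are right. The returned parities settle the $D_0$ extra symbols.

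- *Fault set $\{a,a'\}$.* All of $z$ is right. For each pair,
$$\hat\alpha+\hat\beta=\alpha+\beta,\qquad\langle\alpha,\hat\beta\rangle=\langle\alpha,\beta\rangle,\qquad\langle\hat\alpha,\hat\alpha\rangle=\langle\alpha,\alpha\rangle.$$
These give $\|\hat\alpha-\alpha\|^2=0$, so the pair is right. There remain $(k+\frac32)\Lambda+D_0$ symbols and exactly as many right parities.

- *Any other fault set.* In a clean lane, $z$ is right. If $a$ is fault-free, $q,q_0$ are right. If $a'$ is fault-free, $\kappa,\kappa_0$ are right. In either case all the lane's pairs are right. This leaves at most $k$ symbols in a tied lane and $k+2$ in a free lane, so each clean tied lane has a parity to spare. At most $2\Lambda/N$ lanes are not clean, and our choice of $N$ gives
$$\Lambda/2-2\Lambda/N\ \ge\ (3k+3)\,2\Lambda/N+D_0.$$

**Case II: $\mathcal F'$ omits $\{a,a'\}$ or $\{b,b'\}$.** Fix $F_0\in\mathcal F'$. It meets every deleted node and link. An undeleted node is avoided by some member of $\mathcal F'$, so it has deleted links to at most two neighbors. Hence at most six nodes are deleted or are ends of deleted links between undeleted nodes. Discard all lanes through these nodes. At least $(1-8/N)\Lambda$ of the remaining lanes are clean.

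Encode the $D$ input symbols with a Reed–Solomon code over $GF(2^{K^2})$. The source sends distinct coordinates of the codeword. The receiver raises its flag unless all the coordinates it obtains fit one codeword.

- *If $\{b,b'\}\notin\mathcal F'$,* each lane sends $2k+2$ coordinates through $z$, comparing the copies from the undeleted members of $\{b,b'\}$. It forwards $k+1$ more along $\kappa_j,w_j,r_j,q_j$ and $\kappa_0,r_0,q_0$. All $3k+3$ arrive intact in a clean lane.

- *If $\{b,b'\}\in\mathcal F'$,* then $a$ and $a'$ are undeleted and are not both faulty. Each lane carries $3k+3$ coordinates as $m,\kappa,q,\kappa_0,r_0,q_0$, like a free lane in Case I but without inner-product checks. It carries $2k+2$ more through $z$, unless both $b$ and $b'$ are deleted. If the fault set is $\{b,b'\}$, the first $3k+3$ arrive intact. Otherwise a clean lane delivers $z$ intact, together with either $q,q_0$ or $\kappa,\kappa_0$. This again gives $3k+3$ coordinates.

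In both cases at least $(3k+3)(1-8/N)\Lambda\ge D$ coordinates arrive intact. So the receiver either raises its flag or obtains the input.

Lemma 1 now gives $C_{BM}\ge R$, which completes the proof of Theorem 3. ∎
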